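# Markov Equilibria in the Presence of Customer Loyalty and Binding Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure stationary Markov equilibria in the duopoly of Tulabandhula, Ouksel and Nguyen (2021), where firms with different costs price discriminate by purchase history and may not price below cost. Their main result asserts uniqueness for linear loyalty and a common discount factor, provided the price constraints do not bind. Assuming monotone hazard rates, we allow nonlinear loyalty, different discount factors and binding constraints, and prove that an equilibrium always exists. If both discount factors are at most $(1+\sqrt5)/4$, at most one equilibrium has non-binding constraints. If both are at most $(\sqrt5-1)/2$, then, whether or not the constraints bind, at most one equilibrium has each firm charging its own customers at least as much as its rival's. Both constants are best possible, so the earlier assertion fails for patient firms without further assumptions. For linear loyalty with normal or logistic shocks, both conclusions hold at all discount factors. If loyalty is also additive, the game has exactly one equilibrium.

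*Keywords:* Customer loyalty, price floors, price discrimination, Markov equilibrium, uniqueness.

## 1. Introduction

A firm that recognizes its customers can charge them a premium while offering a discount to the customers of its rival. Tulabandhula, Ouksel and Nguyen (2021), henceforth TON, study this practice when the two firms have different costs. Their main infinite horizon result (Proposition 9) states that the Markov equilibrium is unique. It assumes linear loyalty, monotone hazard rates, a common discount factor and non-binding price constraints.

Two issues remain. First, binding constraints are what generate the distinctive market structures of the model, yet with forward looking firms TON treat them only numerically. Second, their proof shows that each of two switching thresholds determines the other. This does not prevent the two resulting curves from crossing several times, and we show that they can.

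We work with pure stationary equilibria, under the usual convention that no firm posts a price at which it would prefer not to sell. Loyalty may have a different distribution in each sub-market, provided both have monotone hazard rates. Costs are arbitrary, and the discount factors $\delta_A,\delta_B\in(0,1)$ may differ. The contributions are these:

- **Existence.** The game with cost constraints always has an equilibrium (Proposition 1).
- **Non-binding constraints.** At most one equilibrium has non-binding constraints if $\delta_A,\delta_B\le(1+\sqrt5)/4\approx0.809$. No bound is needed for normal, logistic or nonincreasing loyalty densities (Proposition 2).
- **Binding constraints.** Call an equilibrium *pay-to-switch* if each firm charges its own customers at least as much as its rival's. There is at most one such equilibrium if $\delta_A,\delta_B\le(\sqrt5-1)/2\approx0.618$, or if loyalty is normal or logistic. If, in addition, single stage prices are pay-to-switch at every cost difference, the game has exactly one equilibrium (Proposition 3).
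- **Sharpness.** Neither constant can be increased, even for identical firms and linear loyalty. The first counterexample meets all the hypotheses of TON's Proposition 9 (Proposition 4).
- **The role of the constraints.** If below-cost prices are allowed, the equilibrium is unique when $\delta_A+\delta_B<1$. When $\delta_A+\delta_B>1$, suitable switching costs produce at least three (Proposition 5).

Appendix A reviews related work, Appendix B verifies our assumptions for standard distributions, Appendix C lists open questions, and Appendix D contains the proofs.

## 2. Problem Setting: Loyalty, Costs, and Price Floors

### 2.1. Single Stage Setting

*Firms with Costs:* Firms $A$ and $B$ have unit costs $c_A$ and $c_B$. A customer is in set $\alpha$ if she is loyal to $A$, and in set $\beta$ if she is loyal to $B$. Each firm posts one price for each set. We use the margins

$$u_A=p_A^\alpha-c_A,\quad v_A=p_A^\beta-c_A,\quad u_B=p_B^\beta-c_B,\quad v_B=p_B^\alpha-c_B.$$

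The *cost constraints* require all four to be nonnegative.

*Customers with Loyalty:* A customer in $\alpha$ draws a shock $\xi$. She buys from $A$ if $g_\alpha(\xi)\ge p_A^\alpha-p_B^\alpha$, and from $B$ otherwise. Set $\beta$ is symmetric. Loyalty is *linear* if $g_j(\xi)=l_j\xi+s_j$ with $l_j>0$ and $s_j\ge0$, and *additive* if also $l_\alpha=l_\beta=1$.

*Demand:* Let $F_\alpha$ and $F_\beta$ be the distribution functions of $g_\alpha(\xi)-c_A+c_B$ and $g_\beta(\xi)-c_B+c_A$. The switching probabilities are

$$a=F_\alpha(u_A-v_B),\qquad b=F_\beta(u_B-v_A).$$

**Assumption 1.** Each $F\in\{F_\alpha,F_\beta\}$ is continuous and has a positive continuous density $f$ on the interval $(\underline z,\bar z)$ where $0<F<1$. On this interval, $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing.

This assumption is in force throughout. For linear loyalty it is the weak form of TON's hazard rate assumption.

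*Market Outcomes:* The *price curve* of $F$ consists of the following points $(z,q,m,n)$:

- the points with $z\in(\underline z,\bar z)$, $q=F(z)$, $m=(1-F(z))/f(z)$ and $n=F(z)/f(z)$;
- a *lower ray* $z=\underline z$, $q=n=0$, $m\ge m(\underline z+)$, if $\underline z$ and $m(\underline z+)$ are finite;
- an *upper ray* $z=\bar z$, $q=1$, $m=0$, $n\ge n(\bar z-)$, if $\bar z$ and $n(\bar z-)$ are finite.

Here $m$ and $n$ are the margins of the incumbent and the challenger. Their profits are $I=(1-q)m$ and $C=qn$.

**Lemma 1.** *The quantity $x=z+n-m$ parametrizes the price curve by $\mathbb R$. The functions $z$, $n$ and $-m$ are nondecreasing and 1-Lipschitz in $x$. Moreover, $m+n>0$, $q=n/(m+n)$, and almost everywhere*

$$z'=(m+n)q'=(1-q)n'-qm',\qquad I'=-(1-q)(z'-m'),\qquad C'=q(z'+n').\tag{1}$$

If $c_A-c_B$ is raised by $x$, the single stage margins are $m_\alpha(x),n_\alpha(x)$ in $\alpha$ and $m_\beta(-x),n_\beta(-x)$ in $\beta$.

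### 2.2. Infinite Horizon Setting

*Dynamics:* Customers are myopic, draw independent shocks in each period, and are loyal to the firm they last bought from. Firm $i$ discounts by $\delta_i\in(0,1)$.

*Firm's Objective:* Let $V_i^j$ be firm $i$'s value from a customer in set $j$. Put

$$w_A=\delta_A(V_A^\alpha-V_A^\beta),\quad w_B=\delta_B(V_B^\beta-V_B^\alpha),\quad U_i=u_i+w_i,\quad Y_i=v_i+w_i.$$

Then $V_A^\alpha=(1-a)U_A+\delta_AV_A^\beta$ and $V_A^\beta=bY_A+\delta_AV_A^\beta$. Subtracting, and doing the same for $B$, gives

$$w_A/\delta_A=(1-a)U_A-bY_A,\qquad w_B/\delta_B=(1-b)U_B-aY_B.\tag{2}$$

*Market Outcomes:* An *equilibrium* means a pure stationary Markov equilibrium. By dynamic programming, $u_A$ must maximize $(u+w_A)(1-F_\alpha(u-v_B))$ over $u\ge0$, and $v_B$ must maximize $(v+w_B)F_\alpha(u_A-v)$ over $v\ge0$. The conditions in $\beta$ are symmetric.

Our convention is that $U_i,Y_i\ge0$. It holds automatically when loyalty has full support, and in every pay-to-switch equilibrium (see D.2).

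An equilibrium is *pay-to-switch* if $u_i\ge v_i$ for both firms. It is *slack* if $u_i>v_i>0$ for both firms. Slack equilibria are those in which TON's price constraints do not bind.

*Additional Assumptions:* The next two assumptions are used only where stated.

**Assumption 2.** For each $F\in\{F_\alpha,F_\beta\}$:

(i) $F(1-F)/f$ is nondecreasing below the median, and $f$ is nonincreasing above it;

(ii) $F^{2/3}(1-F)/f$ is nonincreasing.

**Assumption 3.** Single stage prices are pay-to-switch at every cost difference. That is, $n_\beta(-x)\le m_\alpha(x)$ and $n_\alpha(x)\le m_\beta(-x)$ for all $x$.

Normal and logistic distributions satisfy both parts of Assumption 2, and nonincreasing densities satisfy part (i). Assumption 3 holds for additive loyalty when $\xi$ is symmetric about zero. It also holds for linear loyalty when $\xi$ is uniform on $[0,1]$ and

$$l_\beta\le2l_\alpha+s_\alpha+s_\beta,\qquad l_\alpha\le2l_\beta+s_\alpha+s_\beta.\tag{3}$$

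Appendix B proves these claims.

## 3. Markov Equilibria: Analysis and Insights

### 3.1. Existence

Take a point $x$ on the curve of $F_\alpha$ and a point $y$ on the curve of $F_\beta$. With $a=q_\alpha(x)$ and $b=q_\beta(y)$, define $w_A$ and $w_B$ by

$$w_A/\delta_A+b\max(n_\beta,w_A)=I_\alpha,\qquad w_B/\delta_B+a\max(n_\alpha,w_B)=I_\beta.\tag{4}$$

Explicitly, $w_A=\min\{\delta_A(I_\alpha-C_\beta),\ \delta_AI_\alpha/(1+\delta_Ab)\}$, and similarly for $w_B$. Both are continuous and nonincreasing in $x$ and $y$. Let

$$E_\alpha=z_\alpha-m_\alpha+w_A+(n_\alpha-w_B)^+,\qquad E_\beta=z_\beta-m_\beta+w_B+(n_\beta-w_A)^+.$$

**Proposition 1.** *Under Assumption 1, the equilibria are exactly the margins*

$$u_A=m_\alpha-w_A,\quad v_A=(n_\beta-w_A)^+,\quad u_B=m_\beta-w_B,\quad v_B=(n_\alpha-w_B)^+\tag{5}$$

*at solutions $(x,y)$ of $E_\alpha=E_\beta=0$. A solution always exists.*

### 3.2. Uniqueness

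Let

$$\delta^*=\frac{1+\sqrt5}{4},\qquad \rho=\frac{\sqrt5-1}{2}.$$

**Proposition 2.** *Under Assumption 1, suppose that either $\delta_A,\delta_B\le\delta^*$ or Assumption 2(i) holds. Then any two equilibria are ordered: all four prices and both switching probabilities are weakly higher in one of them. At most one equilibrium is slack.*

**Proposition 3.** *Under Assumption 1, suppose that either $\delta_A,\delta_B\le\rho$ or both parts of Assumption 2 hold. Then at most one equilibrium is pay-to-switch. If Assumption 3 also holds, the game has exactly one equilibrium, and it is pay-to-switch.*

In particular, additive loyalty with centered normal or logistic shocks gives exactly one equilibrium for all costs, switching costs and discount factors.

### 3.3. Multiplicity

**Proposition 4.** *There are linear loyalty instances with $c_A=c_B$, $\delta_A=\delta_B=\delta$ and strict monotonicity in Assumption 1 that have:*

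*(i) at least three slack equilibria, for each $\delta\in(\delta^*,1)$;*

*(ii) at least three pay-to-switch equilibria, for each $\delta\in(\rho,1)$;*

*(iii) uniform $\xi$ and at least two equilibria, for each $\delta\in(0,1)$.*

*In (i) and (ii) the firms are identical and Assumption 3 holds. In (i) loyalty is additive.*

Thus both thresholds are sharp, and Assumption 3 cannot be dropped from the last claim of Proposition 3.

**Proposition 5.** *Under Assumption 1, remove the cost constraints. If $\delta_A+\delta_B<1$, there is exactly one equilibrium. If $\delta_A+\delta_B>1$, then every distribution of $\xi$ satisfying Assumption 1 admits an additive loyalty instance with $c_A=c_B$ and at least three equilibria.*

#### 3.3.1. Discussion

A limiting case of Proposition 4(i) can be checked by hand. Take identical firms and additive loyalty, with shock density $e^{-|\xi|}/2$ and

$$s_\alpha=s_\beta=\tfrac34+\tfrac12\ln\tfrac{15}{8},\qquad \delta=\tfrac{15}{11}\left(\tfrac12+\ln\tfrac65\right)\approx0.930.$$

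The margins

$$u_A=2-\tfrac{14}{15}\delta,\quad v_A=1-\tfrac{14}{15}\delta,\quad u_B=\tfrac32-\tfrac{17}{30}\delta,\quad v_B=1-\tfrac{17}{30}\delta$$

form a slack equilibrium with $(a,b)=(1/3,2/5)$. Exchanging the firms gives another.

On the positive side, the parameters in TON's infinite horizon experiments satisfy (3) and have $\delta\in\{0.4,0.6\}$. With uniform $\xi$, each of these markets therefore has exactly one equilibrium at every cost difference, including those at which the constraints bind.

### 3.4. Managerial Insights

1. Unequal market shares need not reflect unequal costs or loyalty. In the example above, one of two identical firms holds $6/11$ of the market in the long run.
2. High churn need not signal low prices. Under the conditions of Proposition 2, an equilibrium with more switching has weakly higher prices throughout.
3. A ban on below-cost pricing can make the outcome determinate. With additive normal or logistic loyalty and $\delta_A+\delta_B>1$, there may be several equilibria without the ban, but there is exactly one with it.

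## 4. Conclusion

Under monotone hazard rates, the loyalty duopoly has an equilibrium whether or not the cost constraints bind. The largest bound on the discount factors that guarantees at most one slack equilibrium is $(1+\sqrt5)/4$. For pay-to-switch equilibria it is $(\sqrt5-1)/2$. Normal and logistic loyalty need neither bound.

## Appendix A. Additional Literature Review

The model is due to TON. Its closest predecessor is Cabral (2016), who studies the symmetric equilibrium of identical firms with additive switching costs and no price floors. Treating the continuation value as a cost subsidy in a static game, as in (2), is an idea from that paper and from Cabral and Riordan (1994). Somaini and Einav (2013) and Rhodes (2014) study related models with short-lived customers. The term pay-to-switch follows Shaffer and Zhang (2000).

Multiplicity is familiar in other dynamic games, such as the learning-by-doing model of Besanko et al. (2010). Blevins and Jeong (2026) give contraction conditions for uniqueness in continuous-time games with binary actions. Their results do not cover simultaneous price setting.

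Distributions satisfying Assumption 1 are the bi-log-concave distributions of Dümbgen et al. (2017). The parametrization in Lemma 1 is a one-dimensional version of Minty's (1962).

## Appendix B. Justifications for Assumptions 1–3

Assumptions 1 and 2 are invariant under changes of location and scale. Assumption 2(i) is immediate for a nonincreasing density. For the logistic distribution, Assumptions 1 and 2 follow from $f=F(1-F)$.

*Normal shocks.* Let $\lambda=f/(1-F)$, so that $\lambda'=\lambda(\lambda-z)$. Sampford (1953) proved that $\lambda$ is convex and $0<\lambda'<1$ on $\mathbb R$. This and symmetry give Assumption 1. The function $f/(F(1-F))=\lambda(z)+\lambda(-z)$ is even and convex, which gives 2(i).

Part (ii) is equivalent to $\frac23\lambda(-z)\le\lambda(z)-z$. There are three ranges.

- For $z\ge0$, it follows from
$$0\le\lambda'(z)-\lambda'(-z)=(\lambda(z)+\lambda(-z))(\lambda(z)-\lambda(-z)-z).$$
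- For $z=-u$ with $u\ge2/\sqrt3$, we have $\lambda(u)(\lambda(u)-u)<1\le\frac34u^2$. Hence $\frac23\lambda(u)<u$, which suffices.
- For $z=-u$ with $0\le u\le2/\sqrt3$, convexity gives $\lambda(-u)\ge\lambda_0(1-\lambda_0u)>0$, where $\lambda_0=\sqrt{2/\pi}$. The convex function $\frac23\lambda(u)-u-\lambda_0(1-\lambda_0u)$ is negative at both endpoints, hence throughout.

*Assumption 3.* Changing $c_A-c_B$ only translates $x$, so take $c_A=c_B$. For additive loyalty with symmetric $\xi$, the price curve of $\xi$ satisfies $n(x)=m(-x)$. Therefore

$$n_\beta(-x)=m(x+s_\beta)\le m(x-s_\alpha)=m_\alpha(x).$$

For uniform $\xi$,

$$m_\alpha(x)=\max\left\{0,\tfrac{2l_\alpha+s_\alpha-x}{3},\,s_\alpha-x\right\},\qquad n_\beta(-x)=\max\left\{0,\tfrac{l_\beta-s_\beta-x}{3},\,-s_\beta-l_\beta-x\right\},$$

and (3) gives the inequality term by term. In both cases the second inequality is symmetric.

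## Appendix C. Future Directions

Our thresholds identify the largest squares $(0,\delta]^2$ of discount factors on which the uniqueness statements hold. We have not determined the full regions for $\delta_A\ne\delta_B$. Mixed or nonstationary equilibria, forward looking customers and markets with more than two firms are also left open.

## Appendix D. Proofs

### D.1. Proof of Lemma 1

On $(\underline z,\bar z)$, the quantity $x$ is continuous and strictly increasing in $z$. If $\underline z$ is finite, then $n(\underline z+)=0$, because $n$ is monotone and $\int dz/n=\int d\log F$ diverges there. So either $x\to-\infty$ as $z\downarrow\underline z$, or the lower ray continues the curve to $x=-\infty$. The other end is symmetric.

The nondecreasing functions $z,n,-m$ sum to $x$, so each is 1-Lipschitz. The identities (1) follow from $1/f=m+n$ and $q=n/(m+n)$, and are immediate on the rays. ∎

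### D.2. Proof of Proposition 1

*The convention.* Each firm can secure a nonnegative value of each objective by pricing high enough. Thus $U_i$ or $Y_i$ can be negative only where firm $i$ makes no sale. If $Y_A<0$, then $b=0$, and (2) gives $w_A\ge0$, a contradiction. In a pay-to-switch equilibrium we also have $U_A\ge Y_A$. This justifies the remark in Section 2.2.

*Necessity.* By (2), $w_A\le\delta_AU_A$. So $U_A>0$ implies $u_A>0$. Put $z=u_A-v_B$.

- Suppose $0<a<1$. Then $U_A>0$, since otherwise $A$ gains from a small price increase. The first order conditions give $U_A=m_\alpha$ and $Y_B\ge n_\alpha$ at the point $z$, with equality in the latter if $v_B>0$.
- Suppose $a=0$. Then $z=\underline z$ and $U_A\ge m(\underline z+)$, since otherwise $A$ raises its price. Also $v_B=0$ or $Y_B=0$, since otherwise $B$ cuts its price. Take the point of the lower ray with $m_\alpha=U_A$.
- Suppose $a=1$. Similarly, $z=\bar z$, $Y_B\ge n(\bar z-)$ and $U_A=0$. Take the point of the upper ray with $n_\alpha=Y_B$.

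In each case, $z=z_\alpha$, $U_A=m_\alpha$ and $Y_B=\max(n_\alpha,w_B)$. With the same argument in $\beta$, this gives (4), (5) and $E_\alpha=E_\beta=0$.

*Sufficiency.* Take a solution. Since $w_A\le\delta_Am_\alpha$ and $w_B\le\delta_Bm_\beta$, the margins (5) are nonnegative. They induce the switching probabilities $a,b$ and satisfy (2). For given margins, (2) determines $w_A,w_B$, so these are the true continuation terms.

Consider the sub-market $\alpha$. If $m>0$, then $-1/m$ is a supergradient of the concave function $\log(1-F)$ at $z$, including on the lower ray. So for every price change $h$,

$$(m+h)(1-F(z+h))\le(1-q)(m+h)^+e^{-h/m}\le(1-q)m.$$

Similarly, if $n>0$, then

$$(Y_B+h)F(z-h)\le q(Y_B+h)^+e^{-h/n}.$$

This is at most $qY_B$ for all $h$ when $Y_B=n$. It is at most $qY_B$ for all $h\ge0$ when $Y_B>n$, and in that case $v_B=0$. If $m=0$ or $n=0$, the firm concerned has no feasible deviation with a positive objective. The sub-market $\beta$ is symmetric.

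*Existence.* Let $\delta=\max(\delta_A,\delta_B)$, and let $K$ bound $|z|,m,n$ at the point $0$ of both curves. On the side $x=L$ of the square $[-L,L]^2$,

$$E_\alpha\ge L+w_A-w_B\ge L-\delta(C_\beta+I_\beta)\ge L-\delta(K+L),$$

because $I+C\le\max(m,n)$. On the side $x=-L$, we have $w_A\le\delta m_\alpha$ and $-w_B\le n_\alpha\le K$. Hence

$$E_\alpha\le(1-\delta)(z_\alpha-m_\alpha)+\delta z_\alpha+2K\le-(1-\delta)L+3K.$$

The same bounds hold for $E_\beta$ on the sides $y=\pm L$. The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a square to $\mathbb R^2$ has a zero if each coordinate has opposite signs on the corresponding pair of opposite sides. It applies for large $L$. ∎

### D.3. Proof of Proposition 2

We first prove two inequalities for a single price curve. A *chord* consists of points $x_-\le x_+$ and a number $Y\ge n_+$, where the subscripts $\pm$ denote values at $x_\pm$. Write $dH=(z'-m')\,dx$ and

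$$H=\int_{x_-}^{x_+}dH,\quad J=I_--I_+,\quad N=Y-n_-,\quad D=q_+Y-C_-,\quad X=H+N.$$

All five are nonnegative, and $J=\int(1-q)\,dH\le(1-q_-)H$ by (1).

Let $t=1/\delta^*=\sqrt5-1$, and define

$$G(q)=1-q-\frac{q^2}{1+q}=\frac{1-2q^2}{1+q},\qquad \psi(q)=\frac{q(t+q)}{(1-q)^2}.$$

The function $G$ is strictly decreasing and concave, with $G(0)=1$ and $G(3/5)<t-1$. At $q^*=t/4$,

$$G(q^*)=t/2,\qquad G'(q^*)=-6(t-1),\qquad \psi(q^*)=1.\tag{6}$$

**Lemma 2.** *Suppose a chord has $J>0$, $Y>0$ and $\sigma:=(J-D)/X\ge t-1$. Let $r\in[0,3/5]$ solve $G(r)=\sigma$. Then*

$$R:=\frac{Y(t+q_+)}{I_-}<\psi(r).$$

*Proof.* Write $q=q_-$, $m=m_-$, $h=J/I_-\in(0,1]$ and $\eta=D/m$.

*Step 1.* We claim that

$$\frac\eta h\ge\frac{q^2}{1+q}+\frac{\eta}{(1+q)^2}.\tag{7}$$

This is clear if $q=0$. If $q>0$, then $I=n(1-q)^2/q$ and $Y\ge n_+\ge n_-$ give

$$h\le\frac{(q_+-q)(1-qq_+)}{q_+(1-q)^2},\qquad \eta\ge\frac{q(q_+-q)}{1-q}.$$

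Thus $q_+>q$ and $\eta>0$. Inequality (7) follows from

$$\frac1h-\frac{q^2}{(1+q)\eta}\ge\frac{(1-q)^2}{q_+-q}\left(\frac{q_+}{1-qq_+}-\frac{q}{1-q^2}\right)=\frac{(1-q)^2}{(1-qq_+)(1-q^2)}\ge\frac1{(1+q)^2}.$$

*Step 2.* Since $H\ge J/(1-q)=hm$, we have $\sigma(hm+N)\le(1-q)hm-\eta m$. Divide by $hm$, and use (7) and $h\le1$:

$$G(q)-G(r)\ge\frac{\sigma N}{m}+\frac{\eta}{(1+q)^2}.\tag{8}$$

The right side is positive, because $\eta>0$ if $q>0$, and $N=Y>0$ if $q=0$. So $r>q$.

The definitions also give $(1-q)(R-\psi(q))=tN/m+\eta$. By (8), it therefore suffices to show that

$$\Lambda:=(1-q)\frac{\psi(r)-\psi(q)}{G(q)-G(r)}>\max\left\{(1+q)^2,\ \frac t\sigma\right\}.$$

*Step 3.* Write $\hat q=q/(1-q)$ and $\hat r=r/(1-r)$. Then $\psi(q)=t\hat q+(t+1)\hat q^2$. Also,

$$\frac{G(q)-G(r)}{r-q}=2-\frac1{(1+q)(1+r)}\le\frac{1+2r+q}{1+r}.$$

Consequently,

$$\Lambda\ge\frac{1+r}{1-r}\cdot\frac{t+(t+1)(\hat q+\hat r)}{1+2r+q}.$$

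The first factor is at least $(1+q)^2$ and the second exceeds $1$. This proves the first bound. Since $1+1/t>9/5$, we also have

$$\frac{\sigma\Lambda}{t}\ge\frac{(1-2r^2)\left(1+\frac95(q+\hat r)\right)}{(1-r)(1+2r+q)}.$$

The numerator minus the denominator equals $(q+\hat r)\left(\frac45+r-\frac{18}5r^2\right)$, which is positive for $0<r\le3/5$. ∎

**Lemma 3.** *Under Assumption 2(i), let $\delta\in(0,1)$. If a chord has $S:=J-\delta D>(1-\delta)X$, then*

$$S\,\big(I_-+Y(1+\delta q_+)\big)\le I_-X.$$

*Proof.* Let $x_0$ be the point of $[x_-,x_+]$ nearest to the point where $q=1/2$. Let $H_0,J_0,N_0,D_0,X_0,S_0$ belong to the chord $(x_-,x_0,n(x_0))$. Use the subscript $1$ for the remainders, such as $J_1=J-J_0$. Put $\kappa=n+\delta C$ and $\kappa_0=\kappa(x_0)$.

Below the median, $e=qm=F(1-F)/f$ is nondecreasing, and $e=0$ on the lower ray. Since $\kappa I=(1+\delta)e^2+eI$, we get

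$$d(\kappa I)\ge e\,dI=-qI\,dH.$$

Integration gives $\kappa_-I_--\kappa_0I(x_0)\le I_-(H_0-J_0)$. Adding $(\kappa_0-\kappa_-)I_-=(N_0+\delta D_0)I_-$ yields $\kappa_0J_0\le I_-(X_0-S_0)$. As $S_0\le J_0$,

$$S_0(I_-+\kappa_0)\le I_-X_0.\tag{9}$$

Above the median, $I+C=(q^2+(1-q)^2)(m+n)$ is nondecreasing. Hence $D_1\ge J_1$. Also $H_1\ge2J_1$. It follows that $S_1\le(1-\delta)J_1\le(1-\delta)X_1$.

The hypothesis now forces $S_0>(1-\delta)X_0$, so (9) gives $(1-\delta)\kappa_0\le I_-$. Therefore $S_1\kappa_0\le J_1I_-$.

Finally, $Y(1+\delta q_+)=\kappa_0+N_1+\delta D_1$ and $S\le I_-$. So the left side of the claim is at most

$$I_-X_0+I_-(S_1+J_1)+I_-(N_1+\delta D_1)=I_-(X_0+2J_1+N_1)\le I_-X.\qquad∎$$

*Reduction to two chords.* Take distinct equilibria, represented by $(x_1,y_1)$ and $(x_2,y_2)$. If $x_1\le x_2$ and $y_1\le y_2$, then $w_A,w_B$ are weakly lower in the second. So $v_A$, $v_B$, $u_A=z_\alpha+v_B$, $u_B=z_\beta+v_A$, $a$ and $b$ are all weakly higher there.

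A slack equilibrium has $x+y=E_\alpha+E_\beta=0$. Both claims of the proposition therefore follow if we exclude

$$x_1<x_2,\qquad y_1>y_2.$$

Suppose this holds. Consider the chord $(x_1,x_2,Y_{B,2})$ of the $\alpha$ curve and the chord $(y_2,y_1,Y_{A,1})$ of the $\beta$ curve. Put $W_A=w_{A,1}-w_{A,2}$ and $W_B=w_{B,2}-w_{B,1}$.

If $W_A>0$, then $b_1Y_{A,1}\ge b_2Y_{A,2}$, so (4) gives $W_A\le\delta_AH_\alpha$. This bound is trivial if $W_A\le0$. Likewise $W_B\le\delta_BH_\beta$. Subtracting the equilibrium equations gives

$$v_{B,1}-v_{B,2}=H_\alpha-W_A\ge(1-\delta_A)H_\alpha,\qquad v_{A,2}-v_{A,1}=H_\beta-W_B\ge(1-\delta_B)H_\beta.$$

If both differences vanish, then $H_\alpha=H_\beta=0$ and the equilibria coincide. So suppose, by symmetry, that $v_{B,1}>v_{B,2}$. By (5), this forces $W_B>0$. Hence $H_\beta>0$, so $v_{A,2}>v_{A,1}$, which in turn forces $W_A>0$.

In particular, $v_{B,1},v_{A,2}>0$, so $Y_{B,1}=n_\alpha(x_1)$ and $Y_{A,2}=n_\beta(y_2)$. Both chords then have $X=W_A+W_B$, and

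$$W_A=\delta_A(J_\alpha-D_\beta)>0,\qquad W_B=\delta_B(J_\beta-D_\alpha)>0.\tag{10}$$

The cost constraints $Y_{B,2}\ge w_{B,2}$ and $Y_{A,1}\ge w_{A,1}$ become

$$Y_{B,2}(1+\delta_Ba_2)\ge\delta_BI_\beta(y_2)>0,\qquad Y_{A,1}(1+\delta_Ab_1)\ge\delta_AI_\alpha(x_1)>0.\tag{11}$$

*Case 1: $\delta_A,\delta_B\le\delta^*$.* Put $\theta_i=\delta^*/\delta_i\ge1$. Each $W_i/X$ is at most $\delta^*$, so each is at least $1-\delta^*$. By (10),

$$\sigma_\alpha+\sigma_\beta=t\,\frac{\theta_AW_A+\theta_BW_B}{X}\ge t+(t-1)(\theta_A+\theta_B-2)\ge t+(t-1)\log(\theta_A\theta_B).\tag{12}$$

Each $\sigma$ is at most $1$, hence at least $t-1$. So Lemma 2 applies to both chords. Together with (11), it gives

$$\psi(r_\alpha)\psi(r_\beta)>R_\alpha R_\beta\ge\frac1{\theta_A\theta_B}.$$

Let $\mu=(r_\alpha+r_\beta)/2>0$. Concavity gives $2G(\mu)\ge\sigma_\alpha+\sigma_\beta\ge t$, so $\mu\le q^*<1/3$. With $P=r_\alpha r_\beta\le\mu^2<1-2\mu$,

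$$\psi(r_\alpha)\psi(r_\beta)=\frac{P(t^2+2t\mu+P)}{(1-2\mu+P)^2}\le\psi(\mu)^2,$$

because the middle expression increases in $P$ on $[0,1-2\mu]$. Substituting in (12) gives

$$G(\mu)+(t-1)\log\psi(\mu)>t/2.$$

However, on $(0,q^*]$ we have $G'\ge-6(t-1)$ and $(\log\psi)'>1/q+2/(1-q)\ge6$. Thus $G+(t-1)\log\psi$ is increasing there. By (6), it equals $t/2$ at $q^*$. This is a contradiction.

*Case 2: Assumption 2(i).* Put

$$\tau_\alpha=\frac{\delta_AJ_\alpha-\delta_BD_\alpha}{X},\qquad \tau_\beta=\frac{\delta_BJ_\beta-\delta_AD_\beta}{X}.$$

These sum to $1$ by (10). Hence $\tau_\alpha\ge1-\delta_B$ and $\tau_\beta\ge1-\delta_A$. Since $(J_\alpha-\delta_BD_\alpha)/X\ge\tau_\alpha/\delta_A>1-\delta_B$, Lemma 3 with $\delta=\delta_B$ gives

$$\frac{Y_{B,2}(1+\delta_Ba_2)}{I_\alpha(x_1)}\le\frac{\delta_A}{\tau_\alpha}-1<\delta_A\frac{\tau_\beta}{\tau_\alpha}.$$

Symmetrically, $Y_{A,1}(1+\delta_Ab_1)/I_\beta(y_2)<\delta_B\tau_\alpha/\tau_\beta$. The product of these two inequalities contradicts (11). ∎

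### D.4. Proof of Proposition 3

Since $w_A\le m_\alpha$ and $w_B\le m_\beta$, an equilibrium is pay-to-switch exactly when

$$n_\beta(y)\le m_\alpha(x),\qquad n_\alpha(x)\le m_\beta(y).\tag{13}$$

Multiplying these inequalities shows that $a+b\le1$ in such an equilibrium.

Every equilibrium has $x+y\le E_\alpha+E_\beta=0$. So Assumption 3 implies (13). Given Proposition 1, it remains to show that at most one equilibrium is pay-to-switch.

*Setup.* Suppose there are two. By D.3, we may take $x_1\le x_2$ and $y_1\le y_2$. Let $\Delta$ denote the second value minus the first. In this proof, put $W_i=-\Delta w_i\ge0$, and take $H,J$ over $[x_1,x_2]$ and $[y_1,y_2]$. We have $\Delta v_i\ge0$ and

$$W_A=H_\alpha+\Delta v_B,\qquad \Delta(bY_A)=\frac{W_A}{\delta_A}-J_\alpha=\left(\frac1{\delta_A}-1\right)W_A+\Delta v_B+\int q\,dH_\alpha,\tag{14}$$

together with the symmetric identities.

If $W_A=0$, then $\Delta a=0$ and $\Delta Y_B=-W_B\le0$. The symmetric form of (14) then gives $W_B=0$, and the equilibria coincide. So $W_A,W_B>0$, and (14) gives $a_2,b_2>0$. By (13), the numbers

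$$M_\alpha=m_\alpha(x_2),\qquad M_\beta=m_\beta(y_2)$$

are positive. In particular, $a_2,b_2<1$.

Let $w=w_{A,2}\le\delta_AM_\alpha$. On the segment $[y_1,y_2]$ of the $\beta$ curve,

$$m\ge M_\beta,\qquad qM_\beta\le qm\le n\le M_\alpha.\tag{15}$$

Since $w_{A,1}\ge w$, we also have

$$\Delta(bY_A)\le\int_{y_1}^{y_2}d\big(q\max(n,w)\big),\qquad \Delta v_A\ge\int_{y_1}^{y_2}d(n-w)^+.\tag{16}$$

*Case 1: $\delta_A,\delta_B\le\rho$.* Put

$$\Phi_\alpha=\rho H_\alpha+(1+\rho)\Delta v_B,\qquad \Phi_\beta=\rho H_\beta+(1+\rho)\Delta v_A.$$

Since $1/\rho-1=\rho$, equation (14) gives $\Phi_\alpha\le\Delta(bY_A)$. The inequality is strict if $x_1<x_2$, because then $\int q\,dH_\alpha>0$.

Where $n\le w$, equations (1) and (15) give

$$M_\beta wq'\le\rho M_\alpha mq'\le\rho M_\alpha(z'-m').$$

Where $n>w$, use $z'\le n'-m'$ and $1-\rho\le\rho$ to get

$$M_\beta C'\le M_\alpha(z'+n')\le M_\alpha\big[\rho(z'-m')+(1+\rho)n'\big].$$

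Integrating and using (16) yields

$$M_\beta\Phi_\alpha\le M_\beta\Delta(bY_A)\le M_\alpha\Phi_\beta.$$

By symmetry, $M_\alpha\Phi_\beta\le M_\beta\Phi_\alpha$. Since $x_1<x_2$ or $y_1<y_2$, one of the two is strict. This is a contradiction.

*Case 2: Assumption 2.* Put

$$P_\alpha=\frac1{M_\alpha}\int(q+b_1)\,dH_\alpha,\qquad P_\beta=\frac1{M_\beta}\int(q+a_1)\,dH_\beta.$$

Substitute $\Delta(bY_A)=Y_{A,2}\Delta b+b_1(\Delta v_A-W_A)$ in (14). Using $Y_{A,2}\le M_\alpha$, $W_A\ge H_\alpha$ and $b_1M_\beta\le M_\alpha$, we obtain

$$P_\alpha+\frac{\Delta v_B}{M_\alpha}<\Delta b+\frac{\Delta v_A}{M_\beta}.$$

Adding the symmetric inequality gives

$$P_\alpha+P_\beta<\Delta a+\Delta b.\tag{17}$$

Assumption 2(ii) says that $q^{2/3}m$ is nonincreasing. So there is no lower ray, and $3q\,|dm|\ge2m\,dq$. On either segment, with initial probability $q_1$ and final margin $M$, integration by parts gives

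$$3\int q\,|dm|\ge2\int m\,dq=2M\Delta q+2\int(q-q_1)\,|dm|.$$

Thus $\int(q+2q_1)\,dH\ge2M\Delta q$. For $\gamma\in[0,2]$ we have $q+\gamma q_1\ge\frac{1+\gamma}3(q+2q_1)$, so

$$\int(q+\gamma q_1)\,dH\ge\tfrac23(1+\gamma)M\Delta q.\tag{18}$$

By symmetry, assume $b_1\le a_1$. If $a_1\le2b_1$, then (18) with $\gamma=1/2$ gives $P_\alpha\ge\Delta a$ and $P_\beta\ge\Delta b$. This contradicts (17).

If $a_1>2b_1$, then (18) gives $P_\alpha\ge\frac23\Delta a$ and $P_\beta\ge2\Delta b$. This contradicts (17) once we show that $\Delta a\le3\Delta b$.

- If $b_2\ge1/3$, then $\Delta a\le1-b_2-2b_1\le2\Delta b$.
- If $b_2<1/3$, write $C=(q^{2/3}m)\,q^{4/3}/(1-q)$ on the $\beta$ segment. This gives $C'\le n\big(\frac43+\frac q{1-q}\big)q'\le2M_\alpha q'$. Then (18), (14) and (16) yield
$$\tfrac23M_\alpha\Delta a\le\int q\,dH_\alpha\le\Delta(bY_A)\le2M_\alpha\Delta b.\qquad∎$$

### D.5. Proof of Proposition 4

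*(i)* For $k\ge2$, let $\xi$ have density $\frac12(1-|\xi|/k)^{k-1}$ on $[-k,k]$. For $q\le1/2$, its price curve is

$$n=(2q)^{1/k},\qquad z=k(n-1),\qquad m=n(1-q)/q.$$

These formulas and symmetry give Assumption 1 with strict monotonicity. Assumption 3 holds by Appendix B.

Regard all quantities as functions of $q$, and put $T=x+2\delta(I+C)$. As $k\to\infty$, locally uniformly on $(0,1/2)$,

$$n\to1,\qquad m\to\frac{1-q}q,\qquad \frac{dT}{dq}\to\frac{1+q}{q^2}\big(1-2\delta G(q)\big).$$

Since $\delta^*<\delta<1$, the last expression changes sign at a point $q_0\in(q^*,1/2)$. At that point, in the limit,

$$\delta(I-C)=\frac{(1+q_0)(1-2q_0)}{2q_0(1-2q_0^2)}<1=n<m.$$

Indeed, the first inequality is equivalent to $(1-q_0)(4q_0^2+2q_0-1)>0$, which says that $q_0>q^*$.

We can therefore choose a closed interval $Q\subset(0,1/2)$ around $q_0$, and a large $k$, with two properties. The derivative $dT/dq$ has opposite signs at the ends of $Q$, and

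$$\delta(I(a)-C(b))<n(b)<m(a)\qquad\text{for all }a,b\in Q.\tag{19}$$

Choose $a<b$ in $Q$ with $T(a)=T(b)$. Take additive loyalty with

$$s_\alpha=s_\beta=s=-\tfrac12\big(x(a)+x(b)\big)>0.$$

At the point $(x(a)+s,\ x(b)+s)$, condition (19) gives $w_A=\delta(I(a)-C(b))$ and $w_B=\delta(I(b)-C(a))$. It also gives

$$E_\alpha=-E_\beta=\tfrac12\big(T(a)-T(b)\big)=0.$$

This is an equilibrium with switching probabilities $(a,b)$, and it is slack by (19). So is its mirror image $(b,a)$. A third is $(q,q)$, where $q\in(a,b)$ solves $x(q)+s=0$.

*(ii)* Let $\xi$ have distribution function $1-(1-\xi)^k$ on $[0,1]$, with $k\ge1$. Let $g_\alpha(\xi)=g_\beta(\xi)=k\xi+s$. The loyalty density is nonincreasing and at most $1$, and

$$m=(1-q)^{1/k},\qquad z=s+k(1-m).$$

So Assumption 1 holds strictly. On the diagonal $x=y$, both equilibrium equations read

$$E:=z-m+\max(n,w)=0.$$

On the lower ray, $E=s-(1-\delta)m$ with $m\ge1$. For small $q>0$, we have $w=\delta(1-q)m/(1+\delta q)>n$. Hence

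$$\left.\frac{dE}{dq}\right|_{q=0+}=1-\delta-\delta^2+\frac{1-\delta}{k}.$$

If $\delta>\sqrt3-1$, this is negative for $k=1$, and we take $k=1$. If $\rho<\delta\le\sqrt3-1$, we take $k$ large enough to make it negative.

Take $s$ slightly above $1-\delta$. Then $E$ is negative far along the lower ray, positive at its endpoint, negative at some small $q$, and positive at $q=1/2$. This gives three equilibria with distinct values of $q<1/2$. All satisfy (13).

It remains to check Assumption 3. For $k=1$ it follows from (3). Otherwise $1/4<s<1$. For $x>s-1$, the nonincreasing density and (1) give $-m'\le z'\le n'$, so $-m'\le1/3\le n'$. Thus $n(x)-m(-x)$ is nondecreasing on $[s-1,1-s]$. It is nonpositive to the left of this interval and nonincreasing to the right.

Since $m(s-1)=1$, we need only $n(1-s)\le1$. At the point where $n=1$ we have $n\ge m$, so $q\ge1/2$ and $x\ge z\ge s+1/2>1-s$. This proves the claim.

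*(iii)* For $\delta>\sqrt3-1$, use (ii) with $k=1$. Otherwise $\delta<3/4$. Let $\xi$ be uniform on $[0,1]$, with $g_\beta(\xi)=\xi$ and $g_\alpha(\xi)=l\xi+s$.

For $0<b<1/3$, the equation

$$3b-1+w_B-w_A=0\tag{20}$$

and the bound $w_B\le\delta(1-b)^2$ imply

$$b-w_A\ge(1-\delta)(1-b)^2-b^2>0.$$

Hence they imply $E_\beta=0$.

Let $b_2\in(0,1/3)$ be a root of $3b-1+\delta b^2+\frac{\delta}{1+\delta}(1-b)^2$. Put $s=\delta b_2^2-l$, where $l>0$ is small. Take $b=b_2$ and the point of the upper ray with $n_\alpha=\frac\delta{1+\delta}(1-b_2)^2\ge l$. Then $w_A=-\delta b_2^2$ and $w_B=n_\alpha$. So $E_\alpha=0$ and (20) holds. This equilibrium has $a=1$.

For the second equilibrium, put

$$\omega(b)=\frac{\delta(s-b^2)}{1-\delta},\qquad \chi(b)=3b-1+\delta(1-b)^2-\omega(b).$$

At $l=0$, we have $\chi(b_2)>0$ and $s+\omega(b_2)=0$. Fix $\tilde b$ slightly below $b_2$. For all small $l>0$,

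$$\chi(0)<0<\chi(\tilde b),\qquad s+\omega(\tilde b)\ge l.$$

Take a root $b_1\in(0,\tilde b)$ of $\chi$, and the point of the lower ray with $m_\alpha=s+\omega(b_1)\ge l$. The values $w_A=\omega(b_1)$ and $w_B=\delta(1-b_1)^2$ satisfy (20). Hence $w_A<b_1$, and they solve (4). Also $E_\alpha=0$. This equilibrium has $a=0$. ∎

### D.6. Proof of Proposition 5

Without cost constraints, the argument of D.2 applies with $Y_B=n_\alpha$ and $Y_A=n_\beta$. The equilibrium equations become $x=w_B-w_A=-y$. So equilibria correspond bijectively to the zeros of

$$\Theta(x)=x+\delta_A\big(I_\alpha(x)-C_\beta(-x)\big)-\delta_B\big(I_\beta(-x)-C_\alpha(x)\big).$$

By (1), $\Theta'\ge1-\delta_A-\delta_B$ almost everywhere. This proves the first claim.

For the second, let $I,C$ belong to the price curve of $\xi$. Put

$$x_0=(\delta_B-\delta_A)\big(I(-L)-C(-L)\big),\qquad s_\alpha=L+x_0,\qquad s_\beta=L-x_0.$$

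Both switching costs are positive for large $L$, since $|x_0|\le|\delta_B-\delta_A|L+O(1)$. By construction, $\Theta(x_0)=0$.

As $x\to-\infty$, we have $q\to0$, while $n$ and $C$ converge. Since $I'=-(1-q)(1-n')$, the increments of $I$ over unit intervals tend to $-1$. Those of $C$ tend to $0$. Therefore

$$\Theta(x_0\pm1)\to\pm(1-\delta_A-\delta_B)\qquad\text{as }L\to\infty.$$

So $\Theta(x_0-1)>0>\Theta(x_0+1)$ for large $L$.

Fix such an $L$. As $x\to+\infty$, the terms $I_\alpha(x)$ and $C_\beta(-x)$ stay bounded, so $\Theta(x)\ge(1-\delta_B)x-O(1)\to+\infty$. Symmetrically, $\Theta(x)\to-\infty$ as $x\to-\infty$. Hence $\Theta$ has at least three zeros. ∎
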